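# WHEN DOES A DIRECTED POSTMAN TOUR DETERMINE ITS NUMBER OF CYCLES?

Claude

*Autonomous unpublished manuscript*

**Scope and Purpose**—A postman tour of a one-way street network can be split into simple cycles, usually in many ways. Lin and Zhao's algorithm builds the tour one cycle at a time, and its running time is governed by the number $k$ of cycles used. This paper identifies the networks in which every splitting of the tour has the same number of cycles.

**Abstract**—We prove that all decompositions of a directed postman tour into simple directed cycles have the same size if and only if some arc set meets every directed cycle of the network exactly once. Thus, if one postman tour of a network has this property, all of them do. For positive weights, the sizes of the decompositions of an optimal tour are the iteration counts of those runs of Lin and Zhao's algorithm that produce it without decreasing a flow, any feasible starting prices being allowed. Whether all such runs have equal length can be decided in polynomial time for given weights. Deciding whether this length is also independent of the weights is coNP-complete. The characterization is extended to the directed $m$-CPP and to integer flows.

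## 1. INTRODUCTION

The directed Chinese Postman Problem (CPP) asks for a cheapest closed walk using every arc of a strongly connected network. It is a minimum cost flow problem [5]. Lin and Zhao [10] solve it by sending one unit of flow around a cycle at each iteration. With $n$ nodes and $m$ arcs, they need $k\le m-n+1$ iterations, and they describe $k$ as a constant related to the structure of the network.

In general $k$ is not a constant. On a ring of $n\ge3$ two-way streets, the algorithm may take the two long cycles or the $n$ short ones, and the enlarged Euler network is the same in both cases. We ask when the tour determines its number of cycles.

Heinrich and Streicher [7] settled the undirected question: all cycle decompositions of an Euler graph have the same size exactly when no two edge-disjoint cycles share three nodes. They show that these graphs have treewidth at most two. The directed class turns out to be much richer, and includes nonplanar networks. Cooper and Okur [2] treat the special case of Euler networks with only one decomposition.

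Seymour [11] and Berger, Carter and Seymour [1] study *weightable* digraphs, whose arcs can be given real weights so that every directed cycle has weight 1. They prove that the weights can be taken from $\{0,1\}$, and that a digraph is weightable exactly when no two cycles visit three nodes in opposite cyclic orders [1, statements 4.1 and 5.1].

Their theorem answers our question for a tour that uses every arc at least twice, since any two cycles then fit into the tour together. It does not answer it for optimal tours. With positive weights, every cycle has an arc that an optimal tour uses only once, and the two offending cycles may compete for such arcs. Our main result is that the obstruction nevertheless appears inside every tour.

Section 2 gives the formulation and its relation to the algorithm. Section 3 gives the characterization, and Section 4 gives examples showing its limits. Section 5 contains the complexity results and the extension to the $m$-CPP. The propositions are proved in the appendix.

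## 2. FORMULATIONS AND THE NUMBER OF ITERATIONS

Let $N(V,A)$ be a strongly connected network with at least two nodes and no loops. Parallel arcs are allowed. The weights $d(i,j)$ are assumed positive.

A *trail* is a directed walk, possibly empty, with no repeated arc. A *path* is a trail with no repeated node, and a *cycle* is a simple directed cycle. The part of a path or cycle $P$ from $x$ to $y$ is $P[x,y]$. The sign $+$ denotes the union of disjoint arc sets. An arc set is *balanced* if indegree equals outdegree at every node. Every balanced set can be partitioned into cycles.

A *tour vector* is an integer circulation $f$ with $f(i,j)\ge1$ on all arcs. The enlarged Euler network $N_f$ has $f(i,j)$ copies of each arc $(i,j)$. The directed CPP is to minimize $\sum d(i,j)f(i,j)$ over tour vectors. For node prices $p$, put

$$R(i,j)=d(i,j)+p(i)-p(j).$$

By complementary slackness, $f$ is optimal exactly when some $p$ satisfies

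$$R(i,j)\ge0\ \text{ on all arcs},\qquad R(i,j)=0\ \text{ whenever } f(i,j)\ge2. \tag{1}$$

The same prices then serve for every optimal tour vector.

**Definition 1**

A *decomposition* of $f$ is a partition of the arcs of $N_f$ into cycles, and its *size* is the number of cycles. The vector $f$ is *rigid* if all its decompositions have the same size.

**Definition 2**

A *gate* is a set $X\subseteq A$ containing exactly one arc of every cycle of $N$. Two cycles *disagree* if they visit some three common nodes in opposite cyclic orders.

The algorithm of [10] starts from zero flow and $p=0$. We also allow any starting prices with $R\ge0$. This amounts to replacing $d$ by $R$, which does not change the cost of any tour. An iteration has three steps, and ties are broken arbitrarily.

*Step 1.* Choose an arc $(t,s)$ with flow 0. If there is none, stop; the flow is optimal.

*Step 2.* Compute the distances $\delta(i)$ from $s$. An arc with flow 0 costs nothing, an arc with flow 1 costs $R(i,j)$, and an arc with larger flow costs nothing and may be used in either direction.

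*Step 3.* Send one unit along $(t,s)$ and a shortest path from $s$ to $t$. Add $\min\{\delta(i),\delta(t)\}$ to each $p(i)$.

A run is *forward* if it never decreases a flow. Its *length* is its number of iterations.

**Proposition 1**

*Let $f$ be optimal. The lengths of the forward runs ending with $f$, over all allowed starting prices, are exactly the sizes of the decompositions of $f$. If $N$ is itself an Euler network, every run from $p=0$ is forward, and these runs already give all the sizes.*

## 3. CHARACTERIZATION OF THE RIGID TOURS

**Theorem 1**

*For any tour vector $f$ of $N$, optimal or not, the following are equivalent.*

*(a) $f$ is rigid.*

*(b) No two arc-disjoint cycles of $N_f$ disagree.*

*(c) $N$ has a gate.*

*If $X$ is a gate, every decomposition of $f$ has size*

$$k=\sum_{(i,j)\in X}f(i,j). \tag{2}$$

Condition (c) does not mention $f$, so either all tour vectors of $N$ are rigid or none is. Taking $f=1$ characterizes the Euler networks whose cycle decompositions all have the same size.

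The theorem follows from three propositions. The first concerns relations among cycles, which have been studied for toric quiver varieties [4, 8]. To our recollection, it is known in that setting that the relations with two cycles on one side generate all others. We therefore claim no novelty for Proposition 2, but include a short proof.

**Proposition 2**

*An inclusion-minimal balanced set having partitions into different numbers of cycles is the union of two arc-disjoint cycles.*

The main work is to pass from (a) to (c). Suppose $f$ is rigid, and let $H$ be a balanced arc set of $N_f$. One fixed partition of its complement into cycles completes every partition of $H$ into cycles. Hence all partitions of $H$ have the same number $F(H)$ of cycles, and

$$F(H+H')=F(H)+F(H'),\qquad F(C)=1\text{ for a cycle }C,\qquad F(H)\ge1\text{ for }H\ne\varnothing. \tag{3}$$

**Definition 3**

A *frame* consists of three nodes $a,b,c$, called corners and not necessarily distinct, and six pairwise arc-disjoint trails of $N_f$:

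- $P_0,P_1$ from $a$ to $b$;
- $Q_0,Q_1$ from $b$ to $c$;
- $S_0,S_1$ from $c$ to $a$.

Its *count function* is

$$g(i,j,l)=F(P_i+Q_j+S_l),\qquad i,j,l\in\{0,1\}.$$

**Proposition 3**

*If $f$ is rigid, the count function of every frame is an affine function of $(i,j,l)$.*

This local linearity allows a system of arc weights to be carried from one Euler tour to all the others.

**Proposition 4**

*If $f$ is rigid, the arcs of $N_f$ can be given integer weights $w$ such that $w(C)=1$ for every cycle $C$.*

*Proof of Theorem 1.* If $X$ is a gate, each cycle of a decomposition uses exactly one copy of an arc of $X$. This gives (2), so (c) implies (a).

Assume (a). Take $w$ from Proposition 4 and keep one copy of each arc of $N$. There is no negative cycle, so the $w$-distances $\pi(i)$ from a chosen node $v^*$ exist. The integers

$$w'(i,j)=w(i,j)+\pi(i)-\pi(j) \tag{4}$$

are nonnegative and sum to 1 on each cycle. The arcs with $w'>0$ therefore form a gate, which proves (c).

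Suppose (b) fails. Let $C,C'$ be arc-disjoint cycles with orders $x,y,z$ and $x,z,y$. Their union splits into the three nonempty closed trails

$$C[x,y]+C'[y,x],\qquad C[y,z]+C'[z,y],\qquad C[z,x]+C'[x,z].$$

It thus has one partition into two cycles and another into at least three, and (a) fails.

Finally suppose (a) fails, and let $C+C'$ be a set given by Proposition 2. The two cycles share a node, since otherwise their union contains no other cycle. If they did not disagree, their common nodes would have the same cyclic order on both. Every cycle in $C+C'$ would then visit all the common nodes. These nodes have outdegree 2, so every partition would have two cycles, a contradiction. Hence (b) fails. ∎

## 4. FURTHER DISCUSSION OF THE CHARACTERIZATION

In the example network of [10], the single arc $(4,1)$ is a gate. Its optimal flow is 3, which accounts for the three iterations reported there.

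A gate need not come from a node lying on all cycles. Take nodes $0,1,2,3$ and arcs $(i,i+1)$ and $(i,i+2)$ modulo 4. The steps of every cycle add up to 4, so $\{(2,0),(3,0),(3,1)\}$ is a gate. Every decomposition of $f=1$ has size 3.

The next two examples show what cannot be added to Theorem 1.

**The analogue for parity is false.** Let $N$ be the union of the cycles $C=$ 1–2–3–4–5–6–1 and $C'=$ 2–1–4–3–6–5–2. It also consists of the cycle $D=$ 1–4–5–2–3–6–1 and three 2-cycles, on the pairs $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$.

Any decomposition of $f=1$ not using $D$ has two cycles that go once round the ring of pairs. At each pair, either both use an arc inside the pair, or neither does and the 2-cycle remains. They close up only if the first case occurs an odd number of times. Thus every decomposition of $f=1$ has size 2 or 4.

However, the cycles 1–2–3–6–1, 3–4–5–2–3 and 5–6–1–4–5 have the same total flow as $C$ and $D$ together. So $f=2$ has decompositions of sizes 6 and 7, and no arc set meets every cycle an odd number of times. One tour of this network determines the parity of $k$, and another does not.

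**Backward steps can add iterations even when a gate exists.** Take three arcs $(1,2)$, two arcs $(3,1)$, and one each of $(2,1)$ and $(2,3)$. Let $d(2,3)=2$, and let all other weights be 1. The arcs $(1,2)$ form a gate, and the optimal tour has three cycles.

Start from $p=0$ with the cycles 1–2–3–1 and 1–2–1. Choosing the remaining arc $(3,1)$ finishes the run. Choosing the remaining arc $(1,2)$ instead sends a second unit along $(2,1)$, and a fourth iteration takes that unit back. The restriction to forward runs is therefore needed when $N$ is not an Euler network.

## 5. COMPLEXITY ANALYSIS AND THE EXTENSION

We use the following result of [1]: a polynomial-time algorithm decides whether a digraph has arc weights $w$ with $w(C)=1$ for every cycle $C$, and finds such weights when they exist.

**Theorem 2**

*(i) Given $N$ and positive rational weights, one can decide in polynomial time whether all forward runs, over all allowed starting prices, have the same length.*

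*(ii) Given $N$ alone, it is coNP-complete to decide whether all forward runs, over all positive weights and allowed starting prices, have the same length. This holds even if one node lies on every cycle, so that every tour vector is rigid.*

*Proof.* (i) Apply the algorithm of [1]. If no $w$ exists, there is no gate, and the answer is no by Theorem 1 and Proposition 1.

Otherwise every decomposition of $f$ has size $\sum w(i,j)f(i,j)$. Compute optimal prices. The optimal tour vectors are those with $f(i,j)=1$ wherever $R(i,j)>0$. Minimizing and maximizing $\sum w(i,j)f(i,j)$ over them are two minimum cost flow problems. The answer is yes exactly when the two values agree.

(ii) Call $f$ *minimal* if its repeated arcs, those with $f\ge2$, contain no cycle. An optimal vector is minimal. Conversely, let $f$ be minimal, and number the nodes by $p:V\to\{1,\dots,n\}$ so that $p$ increases along repeated arcs. Put $d(i,j)=p(j)-p(i)$ on repeated arcs and $d(i,j)=n+p(j)-p(i)$ on the others. These weights are positive and satisfy (1).

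By Proposition 1, the question is therefore whether all decompositions of all minimal vectors have the same size. Such a decomposition has at most $m$ cycles, since each cycle has an arc with $f=1$. Two of different sizes certify the answer no, so the problem is in coNP.

For hardness we use monotone satisfiability, which is NP-complete [6]. Each clause is nonempty and is either *positive*, with no negated variable, or *negative*, with all variables negated. Let there be $n^+$ positive and $n^-$ negative clauses. We may assume that some variable occurs in both kinds, since otherwise the formula is satisfiable. Encoding an assignment by two disjoint connected parts is a familiar device; see [12], and see [3] for related width problems in acyclic networks.

Take nodes $s,t$ and one node for each variable and each clause. Add the following, using new arcs each time:

- a path $s$–$x$–$t$ for each variable $x$;
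- a path $s$–$x$–$c$–$t$ for each occurrence of $x$ in a positive clause $c$;
- a path $s$–$c$–$x$–$t$ for each occurrence of $x$ in a negative clause $c$.

Let $h$ be the number of these paths. Add one more arc $(c,t)$ for each positive clause and one more arc $(s,c)$ for each negative clause. Finally add $K=h+n^-+n^+-1$ return arcs $(t,s)$. Every cycle passes through $s$.

For a tour vector $f$, let $y=f-1$ on the arcs other than the return arcs. Then $y$ is a nonnegative integer flow in an acyclic network. Each negative clause supplies one unit, each positive clause absorbs one unit, and flow is conserved at the variables. Let $\sigma$ be the amount of $y$ leaving $s$. Every decomposition of $f$ has size $h+n^-+\sigma$.

A flow $y$ of this kind comes from a tour vector exactly when $\sigma\ge n^+-1$. If $\sigma=n^+-1$, no return arc is repeated, so $f$ is minimal. This case occurs: send one unit from a negative clause through a shared variable to a positive clause, supply the other positive clauses from $s$, and drain the other negative clauses to $t$.

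A minimal vector of another size therefore exists exactly when some $y$ has $\sigma\ge n^+$ and has no path from $s$ to $t$ in its support. A satisfying assignment gives such a $y$. Supply each positive clause from $s$ through a true variable, and drain each negative clause to $t$ through a false variable.

Conversely, split such a $y$ into unit paths from sources to sinks. The paths from $s$ must end at distinct positive clauses. Since $\sigma\ge n^+$, they serve all of these, and the paths starting at negative clauses all end at $t$. Declare a variable true when it is reachable from $s$ in the support of $y$. The last variable on the path ending at a positive clause is true. The first variable on the path starting at a negative clause reaches $t$, so it is false. The formula is satisfied. ∎

We now turn to the $m$-CPP of [10], writing $q$ for the number of postmen. A solution is a tour vector with flow $q$ through the depot $v^*$. Each decomposition has $q$ cycles through $v^*$. Its other cycles are side trips to be inserted into these $q$ routes.

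**Corollary**

*The number of side trips is the same in all decompositions of a solution $f$ if and only if some arc set $Y$ contains exactly one arc of each cycle avoiding $v^*$ and no arc of any cycle through $v^*$. The number is then $\sum_{(i,j)\in Y}f(i,j)$.*

*Proof.* Sufficiency is immediate. For necessity, $f$ is rigid, and we take the gate given by (4) with distances measured from the depot. An arc $(i,v^*)$ forms a cycle with a shortest path from $v^*$ to $i$, on which $w'=0$. So every arc entering $v^*$ is in the gate. Let $Y$ consist of the other arcs of the gate. ∎

The same argument applies to any integer flow that is positive on all arcs of a digraph. Balance it by adding a node $v^*$, with arcs to the sources and from the sinks, and treat each component separately. Its decompositions into unit source–sink paths and cycles all have the same number of cycles exactly when some arc set meets every cycle once and misses every source–sink path.

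## 6. SUMMARY

A directed postman tour determines its number of cycles exactly when the network has a gate, and that number is the flow across the gate. Otherwise every postman tour contains two arc-disjoint cycles whose union splits into three or more cycles. For positive weights, equality of the lengths of all forward runs can be tested in polynomial time, while independence from the weights as well is coNP-complete. We have not characterized the lengths of runs that decrease flows.

## REFERENCES

1. E. Berger, D. Carter and P. Seymour, When all directed cycles have the same weight. arXiv:2601.12746 (2026).
2. J. Cooper and U. Okur, Multigraphs with unique partition into cycles. arXiv:2504.08083 (2025).
3. A. Deligkas and R. Meir, Directed graph minors and serial-parallel width. *Proc. MFCS* (2018).
4. M. Domokos and D. Joó, On the equations and classification of toric quiver varieties. arXiv:1402.5096 (2014).
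5. J. Edmonds and E. L. Johnson, Matching, Euler tours and the Chinese postman. *Math. Progr.* **5**, 88–124 (1973).
6. M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, San Francisco (1979).
7. I. Heinrich and M. Streicher, Cycle decompositions and constructive characterizations. arXiv:1708.09141 (2019 version).
8. D. Joó, Complete intersection quiver settings with one dimensional vertices. arXiv:1105.3067 (2011).
9. A. Kotzig, Eulerian lines in finite 4-valent graphs and their transformations. In *Theory of Graphs* (Tihany, 1966), 219–230. Academic Press, New York (1968).
10. Y. Lin and Y. Zhao, A new algorithm for the directed Chinese postman problem. *Comput. Opns Res.* **15**, 577–584 (1988).
11. P. Seymour, When all directed cycles have length three. arXiv:2410.13008 (2024).
12. P. van 't Hof, D. Paulusma and G. J. Woeginger, Partitioning graphs into connected parts. *Theor. Comput. Sci.* **410**, 4834–4843 (2009).

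## APPENDIX

### Proof of Proposition 1

A forward run adds one cycle at each iteration, so it gives a decomposition of its output.

Conversely, let $C_1,\dots,C_k$ be a decomposition of $f$, and start with prices satisfying (1). Suppose $C_1,\dots,C_{r-1}$ have been added without changing the prices. Since $R(C_r)=d(C_r)>0$, the cycle $C_r$ has an arc with $f=1$. This arc is still unused, so it may be chosen in Step 1.

Any arc of $C_r$ that is already used has $f\ge2$, and hence $R=0$. The rest of $C_r$ is therefore a path of cost 0. The algorithm may take this path, and the prices do not change. The run stops after exactly $k$ iterations.

If $N$ is an Euler network, then $f=1$ and $p=0$ satisfy (1). In any run from $p=0$, induction shows that the unused arcs form a balanced set, while the used arcs have flow 1 and positive cost. Every shortest path from $s$ to $t$ then has cost 0 and consists of unused arcs, so the run is forward. ∎

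### Proof of Proposition 2

Let $H$ be such a set. By minimality, all partitions of $H$ containing a given cycle $C$ have the same size $\kappa(C)$. Arc-disjoint cycles lie in a common partition, so they have the same value of $\kappa$.

Fix an arc $e\in H$. Every partition has a cycle through $e$, so there are cycles $C,C'$ through $e$ with $\kappa(C)\ne\kappa(C')$. Read both starting with $e$, and choose the pair with the longest common initial part. Let this part end at $x$.

Let $Q$ be the part of $C'$ from $x$ to the next node $y$ on $C$. Put $P=C[x,y]$ and $S=C[y,x]$. The cycle $Q+S$ contains $e$ and follows $C'$ for longer than $C$ does. Hence

$$\kappa(Q+S)=\kappa(C')\ne\kappa(P+S). \tag{5}$$

The arcs of $H$ outside $P+Q+S$ split into a path $S'$ from $y$ to $x$ and a balanced set. This set is empty, because a cycle in it would be arc-disjoint from both $Q+S$ and $P+S$.

Suppose $S'$ contains an inner node $u$ of $P$ and an inner node $v$ of $Q$. By symmetry let $u$ come first. Choose cycles

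$$C_1\subseteq S'[y,u]+P[u,y],\qquad C_2\subseteq S'[v,x]+Q[x,v].$$

Consecutive cycles in the list $Q+S,\ C_1,\ C_2,\ P+S$ are arc-disjoint, contrary to (5).

So $S'$ avoids the inner nodes of one of the two paths, say $P$. Then $H$ is the union of the cycles $P+S'$ and $Q+S$. ∎

### Proof of Proposition 3

For any frame, let $K$ be the value of $F$ on the union of its six trails. By (3),

$$g(i,j,l)+g(1-i,1-j,1-l)=K. \tag{6}$$

Suppose some count function is not affine. Call a frame *critical* if its count function is not affine and, subject to this, it has the fewest arcs. A frame stays critical when the roles of $P,Q,S$ are rotated or the subscripts within a pair are exchanged.

*Step 1: In a critical frame, all six trails are paths and the corners are distinct.*

If $P_0$ repeats a node, delete a nonempty closed subtrail $L$ from it. The count function becomes $g-(1-i)F(L)$, which is still not affine. This contradicts minimality, and the same argument applies to the other trails.

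If $a=b$, the paths $P_0,P_1$ are empty, so $g$ depends only on $(j,l)$. Then (6) gives $g(0,0,0)+g(0,1,1)=g(0,0,1)+g(0,1,0)$, and $g$ is affine. So the corners are distinct.

*Step 2: Moving a corner.*

Let $x\ne b$ lie on both $P_0$ and $Q_0$ in a critical frame. Put $L_x=P_0[x,b]+Q_0[b,x]$. Form a frame with corners $a,x,c$ by keeping $S_0,S_1$ and taking

$$P_0'=P_0[a,x],\quad P_1'=P_1+Q_0[b,x],\quad Q_0'=Q_0[x,c],\quad Q_1'=P_0[x,b]+Q_1.$$

The set $P_i'+Q_j'$ equals $P_i+Q_j$ when $i\ne j$. It loses $L_x$ when $i=j=0$ and gains $L_x$ when $i=j=1$. The new count function is therefore

$$g'(i,j,l)=g(i,j,l)+(i+j-1)F(L_x). \tag{7}$$

The new frame has the same arcs, so it is also critical. By Step 1, $x$ differs from $a$ and $c$, and $P_1',Q_1'$ are paths.

*Step 3: The pattern of intersections.*

Say that two paths from different pairs *meet* if they share a node other than their common corner.

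The path $Q_0$ cannot meet both $P_0$ and $P_1$. Otherwise, after exchanging $P_0,P_1$ if necessary, it meets $P_0$ at $x$ and meets $P_1$ no later than $x$. Then $P_1'$ in Step 2 repeats a node.

Similarly, $P_0$ cannot meet both $Q_0$ and $Q_1$. Otherwise we may assume that it meets $Q_0$ at $x$ and meets $Q_1$ no earlier than $x$. Then $Q_1'$ repeats a node.

These statements hold for both subscripts and at all corners. So at each corner, either only paths with equal subscripts meet, or only paths with unequal subscripts meet. Label the corner *equal* or *unequal* accordingly, choosing freely if no paths meet there. Exchanging the subscripts in one pair changes two labels, so we can make all three labels the same.

If all are unequal, then $P_0+Q_0+S_0$ and $P_1+Q_1+S_1$ are cycles, and $K=2$. Since $g\ge1$, equation (6) makes $g$ constant, a contradiction. We may thus assume that only paths with equal subscripts meet.

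*Step 4: The count function of every critical frame takes exactly two values.*

Let $x^*$ be the last node of $Q_0$ that lies on $P_0$. If $x^*=b$, put $L_{x^*}=\varnothing$. The set $P_0[a,x^*]+Q_0[x^*,c]$ is a path. It forms a cycle with $S_1$ and a nonempty closed trail with $S_0$. Hence

$$g(0,0,1)=1+F(L_{x^*})\le g(0,0,0). \tag{8}$$

In the same way $g(1,1,0)\le g(1,1,1)$. By (6), both inequalities are equalities.

Rotating the roles shows that $g$ has one value $\alpha$ on the triples with at least two zeros, and one value $\beta$ on those with at least two ones. Since $g$ is not affine, $\alpha\ne\beta$.

*Step 5: The two values are 2 and 1.*

Exchanging all subscripts if necessary, assume $\alpha>\beta\ge1$. By (8), $F(L_{x^*})=\alpha-1>0$, so $P_0$ meets $Q_0$. By rotation, $P_0,Q_0,S_0$ meet pairwise.

Move the corner $b$ to any node $x$ at which $P_0$ meets $Q_0$. By (7),

$$g'(0,0,0)=\alpha-F(L_x)<\alpha,\qquad g'(0,1,0)=\alpha,\qquad g'(0,1,1)=\beta.$$

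The new frame is critical, so Step 4 forces $F(L_x)=\alpha-\beta$ for every such $x$.

Taking $x=x^*$ gives $\beta=1$. Taking for $x$ the first node of $Q_0$ after $b$ that lies on $P_0$ makes $L_x$ a cycle, so $\alpha-\beta=1$. Thus $\alpha=2$ and $K=3$.

*Step 6: The contradiction.*

Let $P_0$ meet $Q_0$ at $x$, let $Q_0$ meet $S_0$ at $y$, and let $S_0$ meet $P_0$ at $z$. By Step 2, none of these nodes is a corner.

If $z$ comes no later than $x$ on $P_0$, then $P_0+Q_0+S_0$ splits into the three nonempty closed trails

$$P_0[x,b]+Q_0[b,x],\qquad S_0[z,a]+P_0[a,z],\qquad P_0[z,x]+Q_0[x,c]+S_0[c,z].$$

This contradicts $\alpha=2$. So $x$ precedes $z$ on $P_0$, and by rotation the orders are

$$P_0:\ a,x,z,b;\qquad Q_0:\ b,y,x,c;\qquad S_0:\ c,z,y,a.$$

The whole frame now splits into four nonempty closed trails:

$$P_0[a,x]+Q_0[x,c]+S_1,\qquad Q_0[b,y]+S_0[y,a]+P_1,$$

$$S_0[c,z]+P_0[z,b]+Q_1,\qquad P_0[x,z]+S_0[z,y]+Q_0[y,x].$$

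Hence $K\ge4$, contrary to Step 5. ∎

### Proof of Proposition 4

Regard an Euler tour of $N_f$ as a cyclic sequence of arcs. A *segment* is a closed trail formed by consecutive arcs of the tour; the empty trail and the whole tour are included. Say that $w$ *fits* the tour if $G=F-w$ vanishes on all its segments. By (3), $G$ is additive on disjoint balanced sets.

*Step 1: Some integer $w$ fits a given Euler tour.*

Write the tour as $v_0,e_1,v_1,\dots,e_M,v_M=v_0$, and define $w(e_1),w(e_2),\dots$ in order. If $v_r$ has not occurred earlier, put $w(e_r)=0$. Otherwise let $v_h$ be its previous occurrence, and choose $w(e_r)$ so that $G(\{e_{h+1},\dots,e_r\})=0$.

Every segment is a disjoint union of such sets or the complement of such a union. The whole tour is itself such a union. So $w$ fits the tour.

*Step 2: A switch preserves fitting.*

Let $T=W_1W_2W_3W_4$, where $W_1,W_3$ run from $a$ to $b$ and $W_2,W_4$ run from $b$ to $a$. Empty parts are allowed. A *switch* replaces $T$ by $T'=W_1W_4W_3W_2$. Such transformations go back to Kotzig [9].

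Suppose $w$ fits $T$. Two visits to a node $c$ divide $T'$ into two segments whose values of $G$ sum to zero. It is enough to show that one of these values is zero.

If both visits lie in the same $W_i$, the part between them is a segment of $T$, and we are done. Rotating the indices changes neither cyclic order, so two cases remain.

(a) The visits lie in $W_1$ and $W_2$. Split these trails at the visits as $W_1=YY'$ and $W_2=ZZ'$. One of the two segments of $T'$ is $Z'Y$, and

$$G(Z'+Y)=G(W_1+W_2)-G(Y'+Z)=0.$$

(b) The visits lie in $W_1$ and $W_3$. Split these as $W_1=YY'$ and $W_3=ZZ'$. One of the two segments of $T'$ is $Y'W_4Z$. The pairs $(Y,Z)$, $(Y',Z')$ and $(W_2,W_4)$ form a frame. Proposition 3 and the linearity of $w$ give

$$G(Z+Y'+W_4)=G(Z+Y'+W_2)+G(Z+Z'+W_4)-G(Z+Z'+W_2).$$

The sets on the right are the segments $Y'W_2Z$, $W_3W_4$ and $W_2W_3$ of $T$. So the left side is zero.

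*Step 3: Any two Euler tours are joined by switches.*

Write $T$ and $T^*$ starting with the same arc. Let $U$ be their longest common initial part, ending at $a$. If the tours differ, write $T=UBD$, where $D$ begins with the next arc of $T^*$. Then $B$ is a nonempty closed trail at $a$.

After $U$, the tour $T^*$ uses arcs of $D$ until it first takes an arc of $B$, at some node $b$. Thus $b$ lies on $B$ and is the head of an arc of $D$. Split $B=B_1B_2$ and $D=D_1D_2$ at $b$, with $D_1$ nonempty.

The switch with parts $B_1,\ B_2,\ D_1,\ D_2U$ produces $UD_1B_2B_1D_2$. This tour has a longer initial part in common with $T^*$, so repeating the step reaches $T^*$.

*Step 4: Every cycle has weight 1.*

By Steps 1–3, one integer $w$ fits all Euler tours of $N_f$. Let $C$ be a cycle, and let $H_1,\dots,H_r$ be the arc sets of the nontrivial components left when its arcs are deleted. Each is balanced and connected, and each has a node on $C$.

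Go round $C$ and insert an Euler tour of each $H_i$ at one such node. Every $H_i$ is a segment of the resulting Euler tour, so $G(H_i)=0$. Since $G$ also vanishes on the whole arc set, $G(C)=0$. Therefore $w(C)=F(C)=1$. ∎
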